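\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\Om}{\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{\bf Strong data processing and one-shot detection\\ in two-dimensional conformal field theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who wants to tell an excited state of a quantum field from the vacuum usually controls only a subregion. The best error exponent is then a relative entropy, which cannot increase when the subregion shrinks. Short-interval expansions describe the loss for particular states. We ask how large the loss must be for every state.

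We study two-dimensional conformal field theories, formulated as nets of local algebras, with a unique vacuum and a finite partition function. For concentric intervals on the line with length ratio $r<1$, we prove that the relative entropy with respect to the vacuum contracts by a factor $\eta(r)<1$, uniformly over normal states. The optimal factor is $\eta(r)=r^{\min(1,2\Delta)+o(1)}$ as $r\to0$, where $\Delta$ is the smallest nonzero scaling dimension. We also treat a single measurement on an interval of length $\ell$ in a circle of length $L$. If it fires in the vacuum with probability at most $\beta$, its best detection probability for any fixed excited pure state of bounded energy is $\beta^{1-\ell/L+o(1)}$ as $\beta\to0$. Both results rest on a logarithmic Sobolev inequality for the conformal Hamiltonian.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper has three aims: i) to show that shrinking a subsystem of a two-dimensional conformal field theory (CFT) always destroys a definite fraction of the evidence against the vacuum, ii) to find the optimal rate of this loss, and iii) to determine how well a single measurement can detect an excitation when it almost never fires in the vacuum.

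\medskip

Our starting point is the work of de Boer, Godet, Kastikainen and Keski-Vakkuri \cite{source}, who applied quantum hypothesis testing to subsystems of many-body systems and CFTs. They raised the question of how distinguishability responds to the size of the subsystem. They also studied the detection of a primary excitation from a short interval, using the operator product expansion. In that regime the relative entropy scales as $\ell^{2\Delta}$, if the lightest operator has dimension $\Delta$ and couples to the excitation \cite{SU}; see \cite{LMSSW} for mixtures. Such expansions concern one state at a time. They cannot bound all signals, because a state may have structure at arbitrarily short distances. The data processing inequality holds for all states, but says only that a smaller subsystem is no better than a larger one.

\medskip

Our results apply to CFTs with a unique vacuum and a finite partition function, in the algebraic framework of section \ref{sec:setup}. No rationality, free field realization or replica trick is used.

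Theorem \ref{thm:sdpi} is a \emph{strong} data processing inequality. Passing to a smaller concentric interval multiplies the relative entropy with respect to the vacuum by at most a fixed number below one, whatever the state. The optimal number decays with the exponent $\min(1,2\Delta)$. The short-interval exponent therefore survives the supremum over states exactly when $\Delta\leq\frac12$.

Theorem \ref{thm:shot} concerns one copy of the system. By the Reeh--Schlieder theorem, a local detector that never fires in the vacuum never fires at all. We find the sharp quantitative form of this statement for pure states of bounded energy. The best detection probability behaves as a power of the dark count probability, and the power is the fraction of the circle that the detector cannot see. As a consequence, the relative entropy variance used in \cite{source} is finite for these states.

\medskip

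The closest earlier results are the following. Strong data processing inequalities for finite-dimensional channels were proved in \cite{GR}, but local algebras are of type III. Longo bounded relative entropy by energy for localized states \cite{Longo}. This was extended to approximately localized states in \cite{HL1}, and bounds for one-particle states of free fields were given in \cite{FS}. Falcone and Conti derived a trade-off between dark counts and detection and evaluated it for coherent states \cite{FC}. The exponent in Theorem \ref{thm:shot} is suggested by the path integral formulas of \cite{Lashkari}, in which operator insertions collide at R\'enyi order $L/\ell$.

\medskip

The proofs treat the shrinking of the interval as a Markov process. By an identity of Buchholz, D'Antoni and Longo \cite{BDL}, its generator is the conformal Hamiltonian. The rate at which it loses relative entropy is the energy of the canonical purification, which is a form of the ``ant formula'' of \cite{Wall,CF,HL2}. We prove the versions we need in section \ref{sec:general}. The central step, in section \ref{sec:lsi}, is a logarithmic Sobolev inequality for this process, analogous to the one found by Gross for Gaussian measures \cite{Gross}. Sections \ref{sec:sdpi} and \ref{sec:shot} derive the two theorems. Open questions are collected in section \ref{sec:disc}, and two appendices contain technical facts.

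\section{Hypothesis testing in a subregion}

\subsection{Setup}\label{sec:setup}

The theory lives on a circle of length $L=2\pi$, with Hilbert space $\cH\neq\mathbb C\Om$ and vacuum vector $\Om$. For an open interval $I\subset\mathbb R$ shorter than $2\pi$, let $\cA(I)$ be the von Neumann algebra of the causal diamond $I\times I$ in null coordinates. For $I=(-\ell/2,\ell/2)$, this is the algebra of a spatial interval of length $\ell$. We only need transformations that act in the same way on both null coordinates. Our assumptions are:

\begin{itemize}
\item[(A1)] $\cA(I)$ increases with $I$, and $\Om$ is cyclic and separating for each $\cA(I)$.
\item[(A2)] The universal cover of ${\rm Diff}_+(S^1)$ has a continuous projective unitary representation with $U(g)\cA(I)U(g)^*=\cA(gI)$. If $g$ is the identity on $I$, then $U(g)$ commutes with $\cA(I)$. On the M\"obius subgroup, $U$ is a true representation and fixes $\Om$.
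\item[(A3)] The generator $T(f)$ of a smooth periodic vector field $f(x)\partial_x$ is linear in $f$ and bounded relative to $H=T(1)\geq0$. Each $U(g)$ preserves the form domain of $H$, and there $U(g)T(f)U(g)^*=T(g_*f)+{\rm const}$. The constant vanishes for M\"obius $g$.
\item[(A4)] The vacuum modular operator of $\cM=\cA((-\frac\pi2,\frac\pi2))$ is $e^{-K}$, with $K=2\pi T(\cos x)$.
\item[(A5)] $H$ has compact resolvent, its kernel is $\mathbb C\Om$, and $\cM$ is hyperfinite.
\end{itemize}

Properties (A1)--(A4) are standard for conformal nets \cite{BGL,KL,FH}, where $H=L_0+\bar L_0$. Property (A5) holds if the vacuum is unique and ${\rm Tr}\,e^{-sH}<\infty$ for all $s>0$, since this implies the split property \cite{BDL}. We write $\Delta>0$ for the smallest nonzero eigenvalue of $H$. Constants may depend on the theory.

\subsection{Asymmetric testing and main results}

We follow the conventions of \cite{source}. The vacuum state is $\sigma$, the excitation is $\rho$, and a test is a local operator $0\leq A\leq1$. All states are normal. The type I error is $\alpha=\rho(1-A)$, and the type II error, or dark count probability, is $\beta=\sigma(A)$.

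Let $S_\ell(\rho\|\sigma)$ be Araki's relative entropy on $\cA((-\ell/2,\ell/2))$. By the quantum Stein's lemma, it is the optimal decay rate of $\beta$ with the number $n$ of copies at fixed $\alpha$ \cite{HP,ON,JOPS}. Data processing gives, for every test on $n$ copies,
\be\label{binary}
(1-\alpha)\log(1/\beta)\leq nS_\ell(\rho\|\sigma)+\log2 .
\ee
For $0<\ell<\ell'<2\pi$, define the contraction coefficient
\be
\eta(r)=\sup_\rho\frac{S_\ell(\rho\|\sigma)}{S_{\ell'}(\rho\|\sigma)},\qquad r=\frac{\tan(\ell/4)}{\tan(\ell'/4)} ,
\ee
where the supremum is over states with $0<S_{\ell'}<\infty$. By M\"obius covariance it depends only on $r$. For concentric intervals on the line, $r$ is the ratio of their lengths.

\begin{theorem}\label{thm:sdpi}
Assume (A1)--(A5) and let $\kappa_*=\min(1,2\Delta)$. There is $\kappa_0>0$ such that $\eta(r)\leq r^{\kappa_0}$ for all $0<r<1$. Moreover, there are $c>0$ and, for each $0<\kappa<\kappa_*$, a constant $C_\kappa$ such that
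\be
c\,r^{\kappa_*}\leq\eta(r)\leq C_\kappa\, r^{\kappa},\qquad 0<r<1 .
\ee
\end{theorem}

For example, the Ising CFT has $\kappa_*=\frac14$. A theory with $\Delta=2$ has $\kappa_*=1$, although the short-interval expansion for a fixed primary gives $\ell^4$.

For the one-shot problem, define the best detection probability
\be
p_\ell(\beta)=\sup\{\rho(A)\;|\;A\in\cA((-\ell/2,\ell/2)),\ 0\leq A\leq1,\ \sigma(A)\leq\beta\} .
\ee
A vector has \emph{bounded energy} if it is a finite linear combination of eigenvectors of $H$.

\begin{theorem}\label{thm:shot}
Assume (A1)--(A5). Let $\rho$ be the state of a unit vector of bounded energy that is not a multiple of $\Om$. For every $0<\ell<2\pi$,
\be
\lim_{\beta\to0}\frac{\log p_\ell(\beta)}{\log\beta}=1-\frac{\ell}{2\pi} .
\ee
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1)--(A5).
\begin{itemize}
\item[(i)] For $0<\kappa<\kappa_*$ there is $C_\kappa$ such that every pure state of mean energy $E$ obeys $S_\ell(\rho\|\sigma)\leq C_\kappa\ell^\kappa E$ for all $\ell\leq\pi$. Hence every collective test on $n$ copies obeys $(1-\alpha)\log(1/\beta)\leq C_\kappa n\ell^\kappa E+\log2$.
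\item[(ii)] For a pure state of bounded energy and any $\ell<2\pi$, the relative entropy variance $V(\rho\|\sigma)$ is finite.
\end{itemize}
\end{corollary}

\section{Generalities on entropy and energy}\label{sec:general}

From now on states live on $\cM$, and $S(\rho)=S(\rho\|\sigma)$. A vector $\psi$ defines the functional $\rho_\psi=\ip{\psi}{\cdot\,\psi}$. We write $S(\psi)=S(\rho_\psi)$ and $E(\psi)=\|H^{1/2}\psi\|^2$. Inequalities between unbounded operators are meant for quadratic forms. Standard facts on relative entropy can be found in \cite{OP}.

Let $J$ be the modular conjugation. Each positive functional $\rho$ has a unique vector $\xi_\rho=J\xi_\rho$ in the natural cone, its \emph{canonical purification}, and $\|\xi_\rho-\xi_{\rho'}\|^2\leq\|\rho-\rho'\|$ \cite{Haagerup}. We define
\be
F(\rho)=E(\xi_\rho)\in[0,\infty] ,
\ee
which is lower semicontinuous in norm.

\subsection{Shrinking the interval}

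We use the positive M\"obius generators
\be
P=T(1+\cos x),\qquad \tilde P=T(1-\cos x),\qquad P_\pm=T(1\mp\sin x),
\ee
so that $2H=P+\tilde P=P_++P_-$. Let $D=\frac12(P_+-P_-)$ and $U_t=e^{itD}$. This unitary scales $y=\tan(x/2)$ by $e^{-t}$. It maps the half circle $I_0$ to the concentric interval $I_t$ with $\tan(\ell/4)=e^{-t}$, and
\be\label{sl2}
U_tHU_t^*=\tfrac12(e^{-t}P+e^t\tilde P),\qquad K_t\equiv U_tKU_t^*=\pi(e^{-t}P-e^t\tilde P).
\ee
For $t\geq0$, the map $\delta_t(a)=U_taU_t^*$ sends $\cM$ into itself. We set $\rho_t=\rho\circ\delta_t$. Then $S(\rho_t)$ is the relative entropy of $\rho$ on $I_t$, and $\eta(e^{-t})=\sup_\rho S(\rho_t)/S(\rho)$.

\begin{lemma}\label{lem:sum}
If $\rho=\rho_\psi$ for a unit vector with $E(\psi)<\infty$, then for $t\geq0$
\be
\ip{\psi}{K_t\psi}\leq S(\rho_t),\qquad S(\rho)\leq S(\rho_t)+2\pi e^tE(\psi).
\ee
\end{lemma}

\begin{proof}
Let $\bar S_t$ be the relative entropy of $\psi$ on the commutant $\cA(I_t)'$. The sum rule of \cite{BC,CF} reads $S(\rho_t)=\bar S_t+\ip{\psi}{K_t\psi}$. Appendix \ref{app:sum} proves it without assuming that either entropy is finite. Now use $0\leq\bar S_0\leq\bar S_t$ and $K-K_t\leq2\pi e^tH$.
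\end{proof}

Define $\Xi(a)=e^{-K/4}a\Om$ for $a\in\cM$. Then $\|\Xi(a)\|\leq\|a\|$, and the natural cone is the closure of $\Xi(\cM_+)$. For $s\geq0$, conjugation by $e^{\pm isP_\pm}$ maps $\cM$ into itself. Borchers' theorem \cite{Borchers} gives
\be\label{borchers}
e^{-iuK}P_\pm e^{iuK}=e^{\mp2\pi u}P_\pm,\qquad JP_\pm J=P_\pm .
\ee
Thus $e^{-iuK}e^{\pm isP_\pm}a\Om=\exp(\pm ise^{\mp2\pi u}P_\pm)e^{-iuK}a\Om$. Both sides continue analytically to $u=-i/4$, which gives the first identity in
\be\label{markov}
\Xi(e^{\pm isP_\pm}ae^{\mp isP_\pm})=e^{-sP_\pm}\Xi(a),\qquad \Xi(\delta_t(a))=e^{-tH}\Xi(a).
\ee
The second, due to \cite{BDL}, follows from the first by the Trotter formulas for $D$ and $H$.

For $b\in\cM_+$ with $\sigma(b)=1$, consider the state
\be\label{rhob}
\rho^b(a)=\ip{JbJ\Om}{a\Om}=\ip{\Xi(b)}{\Xi(a)},\qquad \rho^b\leq\|b\|\sigma .
\ee
By \eqref{markov}, $\|\rho^b_t-\sigma\|\leq\|b\|e^{-\Delta t}$. These are the states of the unit vectors in $\cM'\Om$, so they are norm dense. The maps $\rho\mapsto\rho_t$ are contractions. Therefore
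\be\label{mixing}
\|\rho_t-\sigma\|\to0\quad\text{as }t\to\infty,\text{ uniformly on norm compact sets of states.}
\ee

\subsection{The canonical purification}

The canonical purification nearly minimizes both $P_+$ and $P_-$. This is a standard property of noncommutative Dirichlet forms \cite{DL,Cipriani}.

\begin{lemma}\label{lem:dir}
If $\rho=\sum_{i=1}^n\rho_{\psi_i}$, then $\ip{\xi_\rho}{P_\pm\xi_\rho}\leq2\sum_i\ip{\psi_i}{P_\pm\psi_i}$. In particular $F(\rho)\leq2\sum_iE(\psi_i)$.
\end{lemma}

\begin{proof}
Use the standard form of $\cM\otimes M_{n+1}$ on $\cH\otimes M_{n+1}$, with matrix units $e_{ij}$. By \eqref{markov}, $Q_s=e^{-sP_\pm}\otimes1$ preserves its natural cone. The vector
\[
Y=\sum_{i=1}^n(\psi_i\otimes e_{0i}+J\psi_i\otimes e_{i0})
\]
is fixed by the modular conjugation. So $Y=Y_+-Y_-$, where $Y_\pm$ lie in the cone and have orthogonal supports. The vector $|Y|=Y_++Y_-$ defines the same functional as $Y$. That functional is block diagonal for the splitting $\{0\}\cup\{1,\dots,n\}$, and its first block is $\rho$. Hence the $00$ entry of $|Y|$ is $\xi_\rho$.

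Since $\ip{Y_+}{Q_sY_-}\geq0$, we have $\ip{|Y|}{(1-Q_s)|Y|}\leq\ip{Y}{(1-Q_s)Y}$. Keep only the $00$ entry on the left, divide by $s$ and let $s\to0$. The claim follows because $J$ commutes with $P_\pm$.
\end{proof}

\subsection{Perturbed states}

We recall Araki's perturbation theory \cite{OP,DJP,Petz}. For $h=h^*\in\cM$, the vector $e^{(h-K)/2}\Om$ lies in the natural cone and is annihilated by $K-h+JhJ$. Write $e^{W(h)}$ for its squared norm and $\sigma^h$ for its normalized state. Then
\be\label{legendre}
W(h)=\max_\rho\,[\rho(h)-S(\rho)],\qquad S(\rho)=\sup_h\,[\rho(h)-W(h)] .
\ee
The maximum is attained at $\sigma^h$, and $W$ is differentiable in norm with derivative $\sigma^h$.

Call $h$ \emph{smooth} if $U(g)hU(g)^*$ is a norm smooth function on the M\"obius group. Average this expression with a smooth probability density, supported near the identity in the open set $\{g\,|\,g\bar I_0\subset I_0\}$. This turns any $h$ into smooth elements of $\cM$ that converge weakly to $h$. The averaging is a channel preserving $\sigma$, so it does not increase $W$. Hence smooth $h$ suffice in \eqref{legendre}.

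\begin{lemma}\label{lem:virial}
For smooth $h$, we have $\sigma^h(i[D,h])=-\pi F(\sigma^h)$.
\end{lemma}

\begin{proof}
Let $\xi$ be the canonical purification of $\sigma^h$ and $Z=h-JhJ$, so that $K\xi=Z\xi$. Put $R=(1+\epsilon P_\pm)^{-1}$. Differentiate the expectation of the bounded operator $P_\pm R$ in the vector $e^{-iuK}\xi$ at $u=0$, once using \eqref{borchers} and once using $K\xi=Z\xi$. Since $[P_\pm R,Z]=R[P_\pm,Z]R$, we get
\[
2\pi\ip{\xi}{P_\pm R^2\xi}=\mp\ip{R\xi}{i[P_\pm,Z]R\xi}.
\]
The commutator is bounded, so we may let $\epsilon\to0$, using monotone convergence on the left. We have $i[P_\pm,JhJ]=-J\,i[P_\pm,h]J$ and $J\xi=\xi$, so the two terms of $Z$ contribute equally. Thus $\pm\sigma^h(i[P_\pm,h])=-\pi\ip{\xi}{P_\pm\xi}$. Average over the two signs.
\end{proof}

For smooth $h$, a smooth real function $\lambda$, and $k=\lambda(t)\delta_t(h)$, it follows that
\be\label{flow}
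\frac{d}{dt}W(k)=\lambda'(t)\,\sigma^k(\delta_t(h))-\pi F(\sigma^k).
\ee
We use this equation twice, in the spirit of the dual method of \cite{BGLed}.

\begin{lemma}\label{lem:FS}
Every state satisfies $F(\rho_1)\leq2S(\rho)$.
\end{lemma}

\begin{proof}
Let $h\leq H$ be smooth and take $\lambda=\pi(1-e^{-t})$. By \eqref{sl2}, $\delta_t(h)\leq e^tH$, so \eqref{flow} is nonpositive. Since $W(0)=0$, we get $W(\lambda(1)\delta_1(h))\leq0$. By \eqref{legendre}, $\rho_1(h)\leq S(\rho)/\lambda(1)\leq S(\rho)$. This extends to all self-adjoint $h\leq H$ in $\cM$, because their smooth approximations are at most $(1+\epsilon)H$ with $\epsilon\to0$.

Let $e(\rho)$ be the infimum of $\sum_iE(\psi_i)$ over finite decompositions $\rho=\sum_i\rho_{\psi_i}$, with $e=\infty$ on Hermitian functionals that are not positive. It is convex and positively homogeneous. By the Fenchel--Moreau theorem, its lower semicontinuous envelope is $\sup_{h\leq H}\rho(h)$. By Lemma \ref{lem:dir}, $F/2$ is a lower semicontinuous minorant of $e$. Hence $F(\rho_1)\leq2\sup_{h\leq H}\rho_1(h)\leq2S(\rho)$.
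\end{proof}

\subsection{States close to the vacuum}

Let $G_\gamma(\rho\|\sigma)=\sup_{0\leq A\leq1}[\rho(A)-\gamma\sigma(A)]$. Frenkel's formula \cite{Frenkel,HT} expresses the relative entropy through these Neyman--Pearson quantities:
\be\label{frenkel}
S(\rho\|\sigma)=\int_1^\infty\left(\frac{G_\gamma(\rho\|\sigma)}{\gamma}+\frac{G_\gamma(\sigma\|\rho)}{\gamma^2}\right)d\gamma .
\ee
It passes from matrix algebras to the hyperfinite algebra $\cM$, because $S$ and $G_\gamma$ are increasing limits of their restrictions to finite-dimensional subalgebras. We use it to prove a quantum analogue of Rothaus' lemma \cite{Rothaus}.

\begin{lemma}\label{lem:roth}
If $\psi=\Om+d\phi$ with unit vectors $\psi,\phi$ and $d>0$, then $S(\psi)\leq43\,d^2(1+S(\phi))$.
\end{lemma}

\begin{proof}
Let $g(\gamma)=G_\gamma(\rho_\phi\|\sigma)$. Then $g\leq1$ and $\int_1^\infty g(\gamma)\gamma^{-1}{\rm d}\gamma\leq S(\phi)$. For a test $A$, put $x=\sigma(A)$, $y=\rho_\phi(A)$ and $z=\rho_\psi(A)$. We have $|\sqrt z-\sqrt x|\leq d\sqrt y$ and $d\leq2$. Write $\gamma=1+u$ and split \eqref{frenkel} into three ranges.

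For $u\leq\min(d,1)$, both terms are at most $\sup_A|z-x|\leq d$. This range contributes at most $2d^2$.

For $d\leq u\leq1$, both $z-\gamma x$ and $x-\gamma z$ are at most
\[
2|z-x|-ux\leq4d\sqrt{xy}+2d^2y-ux\leq\frac{10d^2}{u}\Big(y-\frac{u^2}{20d^2}\,x\Big).
\]
This range contributes at most $20d^2\int_d^\infty g(u^2/20d^2)\,u^{-1}{\rm d}u\leq10d^2(\log20+S(\phi))$.

For $\gamma\geq2$, we use $z\leq\frac32x+3d^2y$ and $x\leq2z+2d^2y$. They give $z-\gamma x\leq3d^2(y-\gamma x/48)$ and $x-\gamma z\leq2d^2$. This range contributes at most $3d^2(\log24+S(\phi))+d^2$.

The total is at most $d^2(43+13S(\phi))$.
\end{proof}

The gap controls the distance $d$. For a unit vector with $\ip{\Om}{\psi}\geq0$,
\be\label{gap}
\|\psi-\Om\|^2\leq2(1-\ip{\Om}{\psi}^2)\leq2E(\psi)/\Delta .
\ee

\section{A logarithmic Sobolev inequality}\label{sec:lsi}

\subsection{Discarding the energy outside the interval}

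The vector $U_t^*\psi$ represents $\rho_t$, but its energy can grow like $e^t$. The growth comes from outside the interval, and we can remove it with diffeomorphisms. Similar transformations underlie the quantum energy inequalities of \cite{FH}.

\begin{lemma}\label{lem:drift}
For each $t>0$ there is $B_t\geq0$ such that, for every unit vector $\psi$ and $\rho=\rho_\psi$,
\be
F(\rho_t)\leq10\,e^{-t}E(\psi)+B_t .
\ee
\end{lemma}

\begin{proof}
Put $r=e^{-t}$ and $I_t=(a,b)$. With $y=\tan(x/2)$, we have
\[
U_tP_\pm U_t^*=T(f_\pm),\qquad f_\pm=\frac{(r\mp y)^2}{r(1+y^2)} .
\]
Consider $f=f_-$. It has a double zero at $a$, is positive on $(a,a+2\pi)$, and is at most $4r$ on $[a,b]$. We claim that there is a smooth $\tilde f$ on $(a,a+2\pi)$, equal to $f$ on $(a,b]$ and near $a+2\pi$, with
\[
0<\tilde f<5r,\qquad\int_a^{a+2\pi}\Big(\frac1{\tilde f}-\frac1f\Big)dx=0 .
\]
First choose $\tilde f\leq f$ with all properties except the last. The integral is then finite and nonnegative. On a small interval ending at $a+2\pi$ we have $\tilde f=f$, $2f<5r$ and $\int dx/f=\infty$. There, replace $1/f$ by $(1-\chi/2)/f$, where $0\leq\chi\leq1$ is smooth and compactly supported. A suitable $\chi$ makes the integral vanish.

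Define $g$ by $\int_b^{g(x)}dx'/f=\int_b^xdx'/\tilde f$. It is the identity on $(a,b]$ and near $a+2\pi$. So it extends to a smooth diffeomorphism of the circle, with $g_*\tilde f=f$.

A strictly positive vector field is conjugate to a constant one. By (A3), $T(5r-\tilde f)$ is therefore bounded below, and
\[
U(g)^*T(f)U(g)=T(\tilde f)+{\rm const}\leq5rH+{\rm const}.
\]
Since $U(g)$ commutes with $\cA(I_t)$, the vector $\psi_-=U_t^*U(g)\psi$ represents $\rho_t$. It satisfies $\ip{\psi_-}{P_-\psi_-}\leq5rE(\psi)+{\rm const}$. The reflected construction gives a vector $\psi_+$ with the same properties for $P_+$. Applying Lemma \ref{lem:dir} once for each sign gives $F(\rho_t)\leq\sum_\pm\ip{\psi_\pm}{P_\pm\psi_\pm}$.
\end{proof}

\subsection{Proof of the inequality}

\begin{proposition}\label{prop:lsi}
There is $C_1<\infty$ such that $S(\psi)\leq C_1E(\psi)$ for all unit vectors. In particular, $S(\rho)\leq C_1F(\rho)$ for all states.
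\end{proposition}

We shrink the interval until the state is close to the vacuum, which loses an entropy of order $E+1$. Lemma \ref{lem:roth} then returns the original problem with a small coefficient.

\begin{proof}
\emph{Step 1: reaching the vacuum.} Let $E=E(\psi)<\infty$ and $\rho=\rho_\psi$. Put $\psi_0=\psi$, and for $k\geq1$ let $\psi_k$ be the canonical purification of $\rho_{3k}$. Since $10e^{-3}<\frac12$, Lemmas \ref{lem:drift} and \ref{lem:sum} give
\[
E(\psi_k)\leq2^{-k}E+2B_3,\qquad S(\psi)\leq S(\psi_k)+4\pi e^3(E+kB_3).
\]
For $k\geq\lceil E\rceil$ we have $E(\psi_k)\leq E_*\equiv1+2B_3$. By (A5), the unit vectors of energy at most $E_*$ form a compact set. By \eqref{mixing}, there is $k_0\geq1$, independent of $\psi$, such that $k=\lceil E\rceil+k_0$ gives
\[
\psi_k=\Om+d\phi,\qquad\|\phi\|=1,\qquad d\leq\tfrac1{10},\qquad d^2E(\phi)\leq E_* .
\]
Lemma \ref{lem:roth} now yields constants $a,a'$, independent of $\psi$, with
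\be\label{recursion}
S(\psi)\leq aE(\psi)+a'+43d^2S(\phi).
\ee
If $d=0$ the last term is absent.

\emph{Step 2: closing the recursion.} We first treat vectors whose entropy is known to be finite. Say that a pair $(B,\theta)$, with $B\geq0$ and $0\leq\theta\leq1$, is valid if
\[
S(\psi)\leq aE(\psi)+B+\theta\log\Lambda
\]
for all unit vectors $\psi$ and all $\Lambda$ with $\rho_\psi\leq\Lambda\sigma$. The pair $(0,1)$ is valid. If $\rho_\psi\leq\Lambda\sigma$, then the same holds for $\psi_k$, and so $\rho_\phi\leq4\Lambda d^{-2}\sigma$. Insert a valid bound for $S(\phi)$ into \eqref{recursion}, and use $43d^2\leq\frac12$ and $43d^2\log(4/d^2)\leq3$. This shows that
\[
(a''+B/2,\ \theta/2),\qquad a''=a'+43aE_*+3,
\]
is also valid. Iterating, we obtain for all unit vectors in $\cM'\Om$
\be\label{defective}
S(\psi)\leq aE(\psi)+2a'' .
\ee

\emph{Step 3: all vectors.} The space $\mathcal D=\cM'\Om\cap{\rm Dom}(H)$ is dense in the form domain of $H$. To see this, let $\psi$ be orthogonal to $\mathcal D$ for the form $1+H$. Take $b\in\cA(I_{-1})'$, and let $b_\chi$ be a smooth average of $b$ over a short time. For small real $u$, the vector $e^{iuH}b_\chi\Om$ lies in $\mathcal D$. So the function $\ip{\psi}{(1+H)e^{iuH}b_\chi\Om}$ vanishes on an interval. It is bounded and analytic in the upper half plane, so it vanishes identically. Setting $u=is$ and integrating against $e^{-s}$ gives $\ip{\psi}{b_\chi\Om}=0$. These vectors are dense by (A1), so $\psi=0$.

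By lower semicontinuity of $S$, \eqref{defective} therefore holds for all unit vectors.

\emph{Step 4: removing the additive constant.} Choose the phase of $\psi$ so that \eqref{gap} holds, and write $\psi=\Om+d\phi$. Then $d^2E(\phi)=E(\psi)$. Lemma \ref{lem:roth} and \eqref{defective} give
\[
S(\psi)\leq43\big(a+2(1+2a'')/\Delta\big)E(\psi).\qedhere
\]
\end{proof}

\section{Contraction of the Stein exponent}\label{sec:sdpi}

In this section we prove Theorem \ref{thm:sdpi} and Corollary \ref{cor}(i).

\subsection{Strict contraction}

Let $\kappa_0=\pi/C_1$. For smooth $h$, put $k=e^{\kappa_0t}\delta_t(h)$. By \eqref{flow}, the identity $S(\sigma^k)=\sigma^k(k)-W(k)$ and Proposition \ref{prop:lsi},
\[
\frac d{dt}\big(e^{-\kappa_0t}W(k)\big)=e^{-\kappa_0t}\big(\kappa_0S(\sigma^k)-\pi F(\sigma^k)\big)\leq0 .
\]
Hence $\rho_t(h)-W(h)\leq e^{-\kappa_0t}[\rho(k)-W(k)]\leq e^{-\kappa_0t}S(\rho)$. The supremum over $h$ gives
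\be\label{strict}
S(\rho_t)\leq e^{-\kappa_0t}S(\rho),
\ee
which is the first claim of the theorem.

\subsection{Upper bound for the coefficient}

To reach the optimal rate, we show that finitely many observables account for any decay slower than $e^{-t}$. This follows the strategy used for quasi-compact Markov operators \cite{Hennion}, although our estimates are nonlinear.

Fix a sequence of smooth self-adjoint $a_i\in\cM$ with $\sigma(a_i)=0$ which, together with $1$, span a $\sigma$-weakly dense subspace. It exists because $\cH$ is separable.

\begin{lemma}\label{lem:finite}
For every $\epsilon>0$ there is $N$ such that all states satisfy
\be
\|\xi_\rho-\Om\|^2\leq\epsilon F(\rho)+N\sum_{i\leq N}\rho(a_i)^2 .
\ee
\end{lemma}

\begin{proof}
Otherwise, for each $N$ there is a counterexample with canonical purification $\Om+d_N\phi_N$, where $d_N>0$ and $\|\phi_N\|=1$. Then $E(\phi_N)<1/\epsilon$. Along a subsequence, $d_N\to d$ and $\phi_N\to\phi$, with $\phi=J\phi$ a unit vector. Divide the violated inequality by $d_N^2$ and take the limit. This shows that the normal functional
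\[
a\longmapsto\ip{\phi}{a\Om}+\ip{\Om}{a\phi}+d\ip{\phi}{a\phi}
\]
vanishes on every $a_i$. It vanishes on $1$ by normalization, so it is zero.

If $d>0$, then $\Om+d\phi$ is a second vector of the natural cone representing $\sigma$, which is impossible. If $d=0$, we use $\ip{\Om}{a\phi}=\ip{J\phi}{Ja^*\Om}=\ip{\phi}{e^{-K/2}a\Om}$. It shows that $\phi$ is orthogonal to the dense space $(1+e^{-K/2})\cM\Om$, which is also impossible.
\end{proof}

\begin{lemma}\label{lem:obs}
For each $i$ and $0<\kappa<\kappa_*$ there is $C$ such that, for all states and $t\geq0$,
\be
\rho_t(a_i)^2\leq C\big(e^{-\kappa t}F(\rho)+F(\rho)^2\big).
\ee
\end{lemma}

\begin{proof}
Put $\zeta=\xi_\rho-\Om$ and $v=a_i\Om\in\Om^\perp\cap{\rm Dom}(H)$. Then
\[
\rho_t(a_i)=2\,{\rm Re}\ip{\zeta}{U_tv}+\ip{\zeta}{\delta_t(a_i)\zeta}.
\]
The second term is $O(F(\rho))$ by \eqref{gap}. For the first, work on $\Om^\perp$. There $H^{-1}\leq\Delta^{\kappa-1}H^{-\kappa}$, and $U_t^*HU_t\geq\frac12e^tP$ by \eqref{sl2}. Since $\kappa\leq1$, the function $x^{-\kappa}$ reverses operator order. Hence
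\[
|\ip{\zeta}{U_tv}|^2\leq F(\rho)\,\|H^{-1/2}U_tv\|^2\leq2^\kappa\Delta^{\kappa-1}e^{-\kappa t}F(\rho)\ip{v}{P^{-\kappa}v}.
\]
Since $\kappa<2\Delta$, the last factor is finite by the Hardy inequality \eqref{hardy}.
\end{proof}

Fix $0<\kappa<\kappa'<\kappa_*$ and a state $\rho\neq\sigma$ with $F(\rho)<\infty$. Write $\xi_\rho=\Om+d\phi$, so that $\rho_t$ is represented by $\Om+d\,U_t^*\phi$. Apply Lemma \ref{lem:FS} and then Lemma \ref{lem:roth}. Bound $S(U_t^*\phi)$ by Proposition \ref{prop:lsi} and Lemma \ref{lem:drift}. This gives
\be
F(\rho_{t+1})\leq2S(\rho_t)\leq860\,C_1e^{-t}F(\rho)+86(1+C_1B_t)\,d^2 .
\ee
The factor $860\,C_1$ does not depend on $t$. Since $\kappa'<1$, we can choose $\tau_0=t+1$ such that the first coefficient is at most $\frac14e^{-\kappa'\tau_0}$. Lemma \ref{lem:finite} then gives, for all states,
\[
F(\rho_{\tau_0})\leq\tfrac12e^{-\kappa'\tau_0}F(\rho)+C\sum_{i\leq N}\rho(a_i)^2 .
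\]
Apply this to $\rho,\rho_{\tau_0},\rho_{2\tau_0},\dots$, and use Lemma \ref{lem:obs} with exponent $\kappa'$. Summing the geometric series gives
\be
F(\rho_{n\tau_0})\leq C'\big(e^{-\kappa'n\tau_0}F(\rho)+F(\rho)^2\big),
\ee
with $C'$ independent of $n$ and $\rho$.

Choose $\tau=n\tau_0$ so large that $C'e^{-\kappa'\tau}$ and $10e^{-\tau}$ are both at most $\frac12e^{-\kappa\tau}$. The last inequality and Lemma \ref{lem:drift} provide thresholds $0<F_-<F_+$ such that
\[
F(\rho_\tau)\leq e^{-\kappa\tau}F(\rho)\qquad\text{if }F(\rho)\leq F_-\text{ or }F(\rho)\geq F_+ .
\]
If $F(\rho)$ lies between the thresholds, then Lemma \ref{lem:FS}, \eqref{strict} and Proposition \ref{prop:lsi} give
\[
F(\rho_{m\tau})\leq2C_1e^{-\kappa_0(m\tau-1)}F_+\leq F_-
\]
for a fixed integer $m$. So along any orbit, $F$ contracts by $e^{-\kappa\tau}$ at each step, except for at most one block of $m$ steps, across which it does not increase. Since $S\leq C_1F$ and $S(\rho_t)$ is nonincreasing in $t$, we conclude that
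\be\label{decay}
S(\rho_t)\leq C_\kappa e^{-\kappa t}F(\rho),\qquad t\geq0 .
\ee

Applying \eqref{decay} to $\rho_1$ and using Lemma \ref{lem:FS} proves the upper bound in Theorem \ref{thm:sdpi} for $t\geq1$. For $t\leq1$ it follows from monotonicity. Using $F(\rho_\psi)\leq2E(\psi)$ and \eqref{binary} instead proves Corollary \ref{cor}(i).

\subsection{Lower bound for the coefficient}

Two kinds of signal account for the two terms in $\kappa_*$.

\paragraph{The lightest operator.} The set $\Xi(\cM_+)$ is total. So we can choose $b$ in \eqref{rhob} such that $\Xi(b)$ has a nonzero component of energy $\Delta$. By \eqref{markov},
\[
\rho^b_t(b)-\sigma(b)=\ip{\Xi(b)}{e^{-tH}\Xi(b)}-1\geq c\,e^{-\Delta t}.
\]
Pinsker's inequality gives $S(\rho^b_t)\geq c'e^{-2\Delta t}$, while $S(\rho^b)\leq\log\|b\|$. Hence $\eta(r)\geq c''r^{2\Delta}$.

\paragraph{A narrow pulse.} Take a unit vector $\psi_0$ of finite energy with $\ip{\psi_0}{P\psi_0}>0$, and let $\psi=U_s\psi_0$. By Lemma \ref{lem:sum}, Proposition \ref{prop:lsi} and \eqref{sl2},
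\[
\eta(e^{-t})\geq\lim_{s\to\infty}\frac{\ip{\psi}{K_t\psi}}{C_1E(\psi)}=\frac{2\pi}{C_1}\,e^{-t}.
\]
This completes the proof of Theorem \ref{thm:sdpi}. \qed

\section{One-shot measurements}\label{sec:shot}

We first prove a power law with some exponent, and then improve it to the optimal one.

\subsection{A power law for dark counts}

\begin{lemma}\label{lem:power}
There are $C,\theta>0$ such that every test $A\in\cM$ satisfies $\|A^{1/2}e^{-H}\|^2\leq C\sigma(A)^\theta$.
\end{lemma}

\begin{proof}
We may assume $A\neq0$ and $\sigma(A)=e^{-s}$ with $s$ large. Define
\[
\bar A=\frac12\int_{-1}^1e^{iuH}Ae^{-iuH}du,\qquad q=\mathbf 1\{\bar A>e^{-s/2}\}.
\]
The projection $q$ belongs to the algebra of the concentric interval of length $\pi+2$, and $\sigma(q)\leq e^{-s/2}$. By \eqref{sl2}, Proposition \ref{prop:lsi} holds on that interval with some constant $C_2$. Then \eqref{binary} gives $\frac s2q\leq C_2H+\log2$. For large $s$, this implies
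\be\label{qbound}
q\leq\frac14+\frac{H}{4\Lambda},\qquad\Lambda=\frac{s}{8C_2}.
\ee
Let $m=\lfloor\Lambda/e\rfloor\geq1$ and
\[
f(\omega)=\Big(\frac{\sin(\omega/m)}{\omega/m}\Big)^m=\int_{-1}^1k(u)e^{iu\omega}du ,
\]
where $k$ is a probability density bounded by $m/2$. For a unit vector $v$, put $\psi=f(H)A^{1/2}v$. If $w$ is a unit vector with $qw=0$, then
\[
|\ip w\psi|^2\leq\int k(u)\|A^{1/2}e^{-iuH}w\|^2du\leq m\ip{w}{\bar Aw}\leq me^{-s/2}.
\]
Thus $\|(1-q)\psi\|^2\leq me^{-s/2}$. For $\omega\geq\Lambda$ we have $\omega f(\omega)^2\leq\Lambda e^{-2m}$, so $E(\psi)\leq\Lambda(\|\psi\|^2+e^{-2m})$. Combining these bounds with \eqref{qbound} gives
\[
\|f(H)A^{1/2}\|^2\leq\tfrac12e^{-2m}+2me^{-s/2}.
\]
Finally, $e^{-\omega}\leq|f(\omega)|+e^{-m}$ for $\omega\geq0$, because $(\sin y)/y\geq e^{-y}$ on $[0,1]$. So $\|e^{-H}A^{1/2}\|$ is exponentially small in $s$.
\end{proof}

\subsection{Approximation by bounded operators}

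For any vector $\psi$ and any $N>0$, there is a decomposition
\be\label{split}
\psi=a'\Om+\zeta,\qquad a'\in\cM',\quad\|a'\|\leq N,\quad\|\zeta\|^2\leq G_{N^2}(\rho_\psi\|\sigma).
\ee
Indeed, let $\omega$ be the positive part of $\rho_\psi-N^2\sigma$, so that $\rho_\psi\leq N^2\sigma+\omega$ and $\omega(1)=G_{N^2}$. The map $(Na\Om,a\xi_\omega)\mapsto a\psi$, $a\in\cM$, extends to a contraction $\cH\oplus\cH\to\cH$ that intertwines the actions of $\cM$. Its two components are contractions in $\cM'$. Taking $a=1$ gives \eqref{split}.

\begin{lemma}\label{lem:approx}
Let $v$ have bounded energy. For every $m$, there are $C$ and $x_j\in\cM$ with
\be
v=\sum_{j\geq0}\Xi(x_j),\qquad\|x_j\|\leq C2^j,\qquad\|\Xi(x_j)\|\leq C2^{-mj}.
\ee
\end{lemma}

\begin{proof}
Let $\psi=e^{-H}w$ with $\|w\|=1$. Only tests with $\sigma(A)\leq N^{-2}$ contribute to $G_{N^2}$, so Lemma \ref{lem:power} gives $\|\zeta\|\leq CN^{-\theta}$ in \eqref{split}. The same holds for $J\psi=e^{-H}Jw$. Recall that $Ja\Om=e^{-K/2}a^*\Om$ for $a\in\cM$. We find $b_1,b_2\in\cM$ of norm at most $N$ such that both $e^{-K/2}b_1\Om$ and $b_2\Om$ are within $CN^{-\theta}$ of $\psi$.

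Let $Q=(1+e^{-K/2})^{-1}$. Use the first approximation in $Q\psi$ and the second in $(1-Q)\psi$. Then $\psi$ is within $2CN^{-\theta}$ of
\[
(1-Q)(b_1+b_2)\Om=e^{-K/4}\frac{1}{\cosh(K/4)}\,\frac{b_1+b_2}2\,\Om=\Xi(x).
\]
Here $x$ is an average of $(b_1+b_2)/2$ along the modular flow, because $1/\cosh$ is the Fourier transform of a probability density. So $\|x\|\leq N$. By scaling, for every $w$ and $N$ there is $x$ with
\be\label{onestep}
\|x\|\leq N,\qquad\|e^{-H}w-\Xi(x)\|\leq CN(\|w\|/N)^{1+\theta}.
\ee

By \eqref{markov}, $e^{-H}\Xi(x)=\Xi(\delta_1(x))$. So we can apply $e^{-H}$ again and use \eqref{onestep} on the remainder. After $k$ steps, $e^{-kH}w$ is within $C_{k,w}N^{1-(1+\theta)^k}$ of some $\Xi(x)$ with $\|x\|\leq kN$. Choose $k$ with $(1+\theta)^k\geq m+1$, take $w=e^{kH}v$ and $N=2^j$, and form the differences of successive approximations.
\end{proof}

\subsection{The optimal exponent}

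We now prove Theorem \ref{thm:shot}. Let $\psi$ be the given vector, and define $t\in\mathbb R$ and two exponents by
\[
e^{-t}=\tan\frac\ell4,\qquad\lambda=\frac14-\frac\ell{4\pi},\qquad\mu=\frac14+\lambda .
\]
Then $|\lambda|<\frac14$ and $2\mu=1-\ell/2\pi$. Testing $\psi$ on $I_t$ is equivalent to testing $\varphi=U_t^*\psi$ on $\cM$. Appendix \ref{app:mob} shows that there is a vector $v$ of bounded energy with
\be\label{mobfacts}
\varphi=e^{-\lambda K}v,\qquad w(s)\equiv\|\mathbf 1\{K>s\}\varphi\|^2=e^{-(2\mu+o(1))s}\quad(s\to\infty).
\ee

\paragraph{Upper bound.} Let $x\in\cM$, and let $A\in\cM$ be a test. The function $A^{1/2}e^{-zK}x\Om$ is analytic in the strip $0<{\rm Re}\,z<\frac12$, and is continuous and bounded by $\|x\|$ on its closure. On ${\rm Re}\,z=\frac12$, we have $e^{-zK}x\Om=x'\Om$ with $x'\in\cM'$ and $\|x'\|=\|x\|$. There the bound improves to $\|x\|\sigma(A)^{1/2}$. The three lines theorem and H\"older's inequality give, respectively,
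\[
\|A^{1/2}e^{-\mu K}x\Om\|\leq\|x\|\,\sigma(A)^\mu,\qquad\|e^{-\mu K}x\Om\|\leq\|x\|^{4|\lambda|}\|\Xi(x)\|^{1-4|\lambda|}.
\]
Fix $0<\epsilon<1$ and apply Lemma \ref{lem:approx} with $m\epsilon(1-4|\lambda|)>1$. The second bound and closedness of $e^{-\lambda K}$ give $\varphi=\sum_je^{-\mu K}x_j\Om$. A geometric mean of the two bounds then gives
\[
\|A^{1/2}\varphi\|\leq C\sigma(A)^{(1-\epsilon)\mu}\sum_j2^{j(1-m\epsilon(1-4|\lambda|))}.
\]
The sum converges, so $p_\ell(\beta)\leq C_\epsilon\beta^{2\mu(1-\epsilon)}$.

\paragraph{Lower bound.} Apply \eqref{split} to $\varphi$ with $N^2=e^sw(s)/4$. Since $\|e^{K/2}a'\Om\|\leq N$,
\[
\|\mathbf 1\{K>s\}a'\Om\|\leq Ne^{-s/2}=\tfrac12\sqrt{w(s)} .
\]
Hence $\|\zeta\|^2\geq w(s)/4$, and some test satisfies $\rho_\varphi(A)-N^2\sigma(A)\geq w(s)/4$. If $\sigma(A)>e^{-s}$, scale $A$ down until $\sigma(A)=e^{-s}$. We then still have $\rho_\varphi(A)\geq N^2e^{-s}=w(s)/4$. In either case
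\be
p_\ell(e^{-s})\geq\tfrac14w(s)=e^{-(2\mu+o(1))s},
\ee
which completes the proof of Theorem \ref{thm:shot}. \qed

\subsection{Finiteness of the variance}

Let $\xi=\xi_\rho$, with $\rho=\rho_\varphi$. Write the relative modular operator as $\Delta_{\sigma|\rho}=e^{-X}$, and regard $X$ as a random variable in the vector $\xi$. Its mean is $S$ and its variance is $V$. Since $\mathbb E\,e^{-X}\leq1$, its lower tail decays exponentially. For the upper tail, we use the variational formula for the resolvent \cite{Kosaki}:
\[
\mathbb E\,\frac1{1+e^{X-s}}=\inf_{x\in\cM}\big[\|(1-x)\xi\|^2+e^s\sigma(xx^*)\big].
\]
We may restrict to $\sigma(xx^*)\leq e^{-s}$. The test $A=\mathbf 1\{xx^*>e^{-s/2}\}$ then satisfies $\sigma(A)\leq e^{-s/2}$ and $\|(1-A)x\|\leq e^{-s/4}$. So $\|(1-x)\xi\|\geq\|(1-A)\xi\|-e^{-s/4}$, and the infimum is at least $1-p_\ell(e^{-s/2})-2e^{-s/4}$. Therefore
\be
{\rm Prob}(X>s)\leq2p_\ell(e^{-s/2})+4e^{-s/4}.
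\ee
This decays exponentially by the upper bound just proved. All moments of $X$ are finite, which proves Corollary \ref{cor}(ii). \qed

\section{Discussion}\label{sec:disc}

We have determined two exponents for testing an excitation against the vacuum of a compact two-dimensional CFT. The contraction of the Stein exponent depends on the theory only through $\Delta$. Below $\Delta=\frac12$, the slowest loss comes from the lightest operator. Above it, the slowest loss comes from a pulse much narrower than the subsystem, which an expansion at fixed state does not see. The one-shot exponent $1-\ell/L$ depends on neither the theory nor the bounded-energy state.

The constants, including $\kappa_0$, come from compactness arguments and are not explicit. It would be useful to bound them in terms of the central charge and the light spectrum, particularly for holographic theories. We also have not decided whether $\eta(r)/r^{\kappa_*}$ stays bounded as $r\to0$.

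Transformations outside the M\"obius group enter only in Lemma \ref{lem:drift}. An estimate of that form is what our method would need for balls in higher dimensions. Replacing the vacuum by a thermal reference state is a separate problem, because thermal states are not invariant under dilations.

Finally, the authors of \cite{source} proposed using many distant subsystems of a single system in place of independent copies. To justify this at the level of error exponents, one must control correlations after conditioning on exponentially unlikely outcomes. Bounds that are uniform in the state, such as Theorem \ref{thm:sdpi}, may help with that problem.

\appendix

\section{The sum rule}\label{app:sum}

Let $\psi$ be a unit vector of finite energy, with relative entropies $S$ on $\cM$ and $\bar S$ on $\cM'$. We show that $S=\bar S+\langle K\rangle$ in $[0,\infty]$. Applying this to $U_t^*\psi$ gives the statement for $I_t$. Since $K$ is bounded relative to $H$, we have $|K|\leq C(H+1)$, and so $\langle|K|\rangle<\infty$.

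Identify $\cH$ with Haagerup's space $L^2(\cM)$, in which states have densities. Put $\rho=\psi\psi^*$ and $\bar\rho=\psi^*\psi$, and take powers on supports. Let $u_s\in\cM$ be left multiplication by $\sigma^{is}\rho^{-is}$, and let $v_s\in\cM'$ be right multiplication by $\bar\rho^{is}\sigma^{-is}$. Since $\rho^{is}\psi=\psi\bar\rho^{is}$, we have $e^{-isK}\psi=u_sv_s\psi$. Also $u_s^*u_s\psi=v_s^*v_s\psi=\psi$. Therefore
\be\label{char}
\ip{v_s\psi}{e^{-isK}\psi}=\ip{\psi}{u_s\psi}=\mathbb E\,e^{-isX},\qquad
\ip{u_s\psi}{e^{-isK}\psi}=\ip{\psi}{v_s\psi}=\mathbb E\,e^{is\bar X}.
\ee
Here $X$ and $\bar X$ are the random variables defined by the two relative modular operators, as in section \ref{sec:shot}. Their negative parts are integrable, and their means are $S$ and $\bar S$.

Suppose $\bar S<\infty$. The characteristic function of an integrable variable has real part $1-o(s)$. So both $v_s\psi-\psi$ and $e^{-isK}\psi-\psi$ have norm $o(|s|^{1/2})$. Expanding the first identity in \eqref{char} gives
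\[
\mathbb E\,e^{-isX}=\ip{v_s\psi}{\psi}+\ip{\psi}{e^{-isK}\psi}-1+o(s)=1-is(\bar S+\langle K\rangle)+o(s).
\]
It follows that the averages of independent copies of $X$ converge in probability to $\bar S+\langle K\rangle$. By the strong law of large numbers they converge to $S$, whether or not $S$ is finite. So the two values agree. If $S<\infty$, the second identity in \eqref{char} gives the same conclusion. If both entropies are infinite, there is nothing to prove.

\section{Facts about M\"obius representations}\label{app:mob}

By (A5), $\Om^\perp$ is a direct sum of irreducible representations of lowest weights $\nu\geq\Delta$. We treat one summand at a time.

\paragraph{A Hardy inequality.} For $0<\kappa<\kappa_*$ we claim that
\be\label{hardy}
P^{-\kappa}\leq CH\qquad\text{on }\Om^\perp .
\ee
Realize a summand on $L^2(\mathbb R_+,p^{2\nu-1}dp)$, with $P=p$ and $\ip{v}{\tilde Pv}=\int|v'|^2p^{2\nu}dp$. Vectors of bounded energy are polynomials times $e^{-p}$. For these, $Y=\langle P^{-\kappa}\rangle$ is finite. Integration by parts and the Cauchy--Schwarz inequality give
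\[
Y=-\frac2{2\nu-\kappa}\,{\rm Re}\int p^{2\nu-\kappa}\,\bar vv'\,dp\leq\frac2{2\Delta-\kappa}\,\langle\tilde P\rangle^{1/2}\langle P^{1-2\kappa}\rangle^{1/2}.
\]
Since $p^{1-2\kappa}\leq p^{-\kappa}+p$, we obtain $Y\leq C\langle P+\tilde P\rangle$, uniformly in $\nu$. The inequality extends to the form domain by closure.

\paragraph{Proof of \eqref{mobfacts}.} Let $v_\nu$ be the normalized lowest weight vector. In the eigenbasis of $H$, the operators $K=\pi(L_1+L_{-1})$ and $K_t=K\cosh t-2\pi H\sinh t$ are tridiagonal with nonzero off-diagonal entries. So for each $t$, the vectors of bounded energy are exactly the vectors $q(K_t)v_\nu$ with $q$ a polynomial. The usual coherent state formulas are
\[
e^{isK/2\pi}v_\nu=\frac{e^{i\tanh(s/2)L_{-1}}v_\nu}{\cosh(s/2)^{2\nu}},\qquad
U_t^*v_\nu=\frac{e^{-\tanh(t/2)L_{-1}}v_\nu}{\cosh(t/2)^{2\nu}} .
\]
The first continues analytically to $|{\rm Im}\,s|<\pi/2$. Set $s=2\pi i\lambda$ and note that $\tan(\pi\lambda)=\tanh(t/2)$. This shows that $U_t^*v_\nu$ is a nonzero multiple of $e^{-\lambda K}v_\nu$. Hence
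\[
U_t^*q(K_t)v_\nu=q(K)U_t^*v_\nu\propto e^{-\lambda K}q(K)v_\nu ,
\]
which is the first claim. The vacuum component is unchanged by both $U_t^*$ and $e^{-\lambda K}$.

The spectral density of $K$ in $v_\nu$ is obtained by Fourier transforming $\cosh(s/2)^{-2\nu}$. At $K=k$ it is proportional to $|\Gamma(\nu+ik/2\pi)|^2$. For $q\neq0$, Stirling's formula shows that the density in the vector above is proportional to
\[
|q(k)|^2e^{-2\lambda k}\,|\Gamma(\nu+ik/2\pi)|^2=e^{-(2\lambda+\frac12+o(1))k},\qquad k\to\infty .
\]
The vector $\psi$ has finitely many nonzero components in $\Om^\perp$, and at least one. Their densities add, and $2\lambda+\frac12=2\mu$. This proves the second claim.

\end{document}
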